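# An Exact Scaling Law for Unevenly Repeated Data in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable scaling laws for data reuse assume that all training examples are repeated equally often. Real corpora are far from uniform, and experiments show that a small, heavily repeated subset can do great harm, most of all at an intermediate number of repeats. We determine the test error of multi-pass stochastic gradient descent (SGD) in sketched linear regression when example $i$ is drawn with an arbitrary probability $p_i$. For covariance and source exponents $a>b>1$, the excess error, truncated at one, is $\Theta(k^{1-b}+k^{-1}\sum_i h_i^2)$. Here $h_i\in(0,1)$ is an explicit measure of how far example $i$ is memorized, and $k=\sum_ih_i$ is the number of features learned, which we require to be at least logarithmic. When the error is small, we identify it up to a factor $1+o(1)$: it is the error on fresh data plus the sum of the damages that the examples would cause one at a time.

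Three consequences follow. Spending a small fraction $\rho$ of the steps on $n$ examples costs $\Theta(\min\{n/k,\rho^2k/n\})$, which proves the intermediate peak in this model. Power-law multiplicities change the scaling exponent and can remove power-law scaling altogether. Finally, a large model recovers from exact duplicates, whereas near duplicates can leave an error floor at every larger scale.

## 1 Introduction

Neural scaling laws describe the excess test error of a model with $M$ parameters, trained for $L$ steps, by a sum of two powers (Kaplan et al., 2020; Hoffmann et al., 2022). In sketched linear regression with power-law data, Lin et al. (2024) proved such a law for one-pass SGD. Up to logarithmic factors it reads
$$\text{excess error}\ \asymp\ M^{1-b}+L^{(1-b)/a}.$$
Lin et al. (2025) showed that the law survives when the steps are drawn uniformly from only $N$ examples, provided $L\lesssim N^{a/b}$. In this range, repeated data are as good as fresh data.

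Uniform repetition is a special case. Web corpora contain documents with very different multiplicities (Lee et al., 2022), and training mixtures upsample small sources on purpose. The effects are unlike those of additional epochs. Hernandez et al. (2022) found that repeating 0.1% of the data 100 times reduces an 800M-parameter language model to the quality of one half its size, although 90% of the training tokens remain unique. The harm is also not monotone: it peaks at an intermediate number of repeats. Chudnovsky et al. (2026) observed this peak in language models and in simulations of linear regression.

The uniform theory does not account for this. The usual correction for unequal weights replaces $N$ by the effective sample size $1/\sum_ip_i^2$ (Kish, 1965). It predicts that concentrating the repeats on fewer examples is always worse. What it misses is that a model can memorize a frequent example, after which further copies have almost no effect. Which examples are memorized depends on $M$, on $L$ and on all the other frequencies.

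**Contributions.** We work in the model of Lin et al. (2025), with an arbitrary sampling distribution $p$ over the dataset.

- Theorem 1 gives matching upper and lower bounds on the excess error, truncated at one, with constants independent of $p$. It gives the leading constant when the error is small. It also gives the degree to which each example is memorized.
- Corollary 1 proves the intermediate peak and finds its location and height.
- Corollary 2 shows that power-law multiplicities produce new scaling exponents.
- Theorem 2 shows that near duplicates can be polynomially more harmful than exact duplicates with the same frequencies.

**Notation.** We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on $a$, $b$ and the constants in Assumption 1. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $A\succeq0$ we put $\|v\|_A=\|A^{1/2}v\|$. We write $A+\lambda$ for $A+\lambda I$.

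## 2 Setup

Let $x$ be a feature vector in $\ell_2$ with covariance $H$, and let $y$ be its response. The risk of $w$ is $\mathcal R(w)=\mathbb E(\langle x,w\rangle-y)^2$. We train the predictor $x\mapsto\langle v,Sx\rangle$, where $v\in\mathbb R^M$ and the sketch $S$ has independent $\mathcal N(0,1/M)$ entries.

The dataset consists of $N\ge2$ independent examples $(x_i,y_i)$. A *repetition profile* is a probability vector $p$ on $[N]$ with positive entries, chosen independently of the data. Starting from $v_0=0$, SGD draws independent indices $i_t\sim p$ and makes $L\ge2$ updates
$$v_t=v_{t-1}-\gamma_t\big(\langle Sx_{i_t},v_{t-1}\rangle-y_{i_t}\big)Sx_{i_t}.\tag{1}$$
Thus example $i$ is used about $Lp_i$ times. We take the stepsizes of Lin et al. (2025):
$$\gamma_t=\gamma_02^{-\lfloor t/L_{\rm eff}\rfloor},\qquad L_{\rm eff}=\frac{L}{\log_2L},\qquad \gamma_0=\min\Big\{\gamma,\ \frac1{4\max_i\|Sx_i\|^2}\Big\}.\tag{2}$$
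The *training time* is $T=\gamma\sum_{t\le L}2^{-\lfloor t/L_{\rm eff}\rfloor}\asymp\gamma L_{\rm eff}$.

**Risk decomposition.** Let $w^*$ be the true parameter and $\sigma^2=\mathcal R(w^*)$. Put
$$\Sigma=SHS^\top,\qquad v^*=\Sigma^{-1}SHw^*,\qquad \mathsf{Approx}=\|S^\top v^*-w^*\|_H^2 .$$
The mean $\theta_t$ of $v_t$ over the indices is gradient descent (GD) on the $p$-weighted training loss. We study
$$\mathsf{Err}:=\mathbb E\,\mathcal R(S^\top v_L)-\sigma^2=\mathbb E\,\mathsf{Approx}+\mathbb E\|\theta_L-v^*\|_\Sigma^2+\mathbb E\|v_L-\theta_L\|_\Sigma^2 .\tag{3}$$
Expectations are over $w^*$, the data and the indices, with $S$ fixed. The last term is the *fluctuation error*.

**Effective quantities.** Let $(\mu_j,e_j)_{j\le M}$ be the eigenpairs of $\Sigma$ in decreasing order. Define $\omega\in(0,1)$ and $\tau>0$ by
$$\omega=\sum_{i=1}^N\frac{p_i}{1+\tau p_i},\qquad \tau=\sum_{j=1}^M\frac{\mu_j}{\omega\mu_j+1/T}.\tag{4}$$
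There is exactly one solution. Indeed, regard $\omega$ as a function of $\tau$ and multiply the second equation by $\omega$. Its left side then increases from zero and its right side decreases to zero. Set
$$h_i=\frac{\tau p_i}{1+\tau p_i},\qquad k=\omega\tau=\sum_ih_i,\qquad \chi=\frac1k\sum_ih_i^2 .\tag{5}$$
Theorem 1 shows that $h_i$ measures the memorization of example $i$. Hence $\omega=\sum_ip_i(1-h_i)$ is the fraction of steps spent on examples that are not memorized.

**Two reference problems.** Gradient flow on unlimited fresh data has, at time $t$, the excess error
$$\mathsf{Fresh}(t)=\mathbb E\,\mathsf{Approx}+\mathbb E\|e^{-t\Sigma}v^*\|_\Sigma^2 .$$
Now add a single example with weight $q$, unit label noise and the typical feature vector $x_\circ=\sum_j\sqrt{\mu_j}\,e_j$. The response of the flow to this noise solves
$$\dot u=-\Sigma u+q\,(1-\langle x_\circ,u\rangle)\,x_\circ,\qquad u(0)=0 .\tag{6}$$
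We call $\mathsf{Mem}(q,t)=\langle x_\circ,u(t)\rangle$ its *memorization* and $\mathsf{Dam}(q,t)=\|u(t)\|_\Sigma^2$ its *damage*.

## 3 Main results

**Assumption 1.** Let $a>b>1$.

- **A. Gaussian design.** $x\sim\mathcal N(0,H)$.
- **B. Independent noise.** $y=\langle x,w^*\rangle+\epsilon$, where $\epsilon$ is independent of $(x,w^*)$, with mean zero and variance $\sigma^2\asymp1$.
- **C. Power-law spectrum.** The eigenvalues of $H$ satisfy $\lambda_j\asymp j^{-a}$.
- **D. Source condition.** In the eigenbasis of $H$, $\mathbb E[w_j^*w_l^*]=0$ for $j\ne l$, and $\mathbb E[\lambda_jw_j^{*2}]\asymp j^{-b}$.

The range $a>b$ is the one in which data reuse improves on one-pass SGD.

**Theorem 1 (Scaling law for an arbitrary repetition profile).** *Under Assumption 1 there are constants $c,C>0$ such that the following holds with probability $1-e^{-\Omega(M)}$ over $S$. Take any $N$, $L$, $p$ and $\gamma\le c/\log(NL)$ for which $k\ge C\log(NL)$. Put $\delta=\chi+\log(NL)/k$.*

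1. *We have $k\asymp\min\{M,(\omega T)^{1/a}\}$ and*
$$\min\{1,\mathsf{Err}\}\ \asymp\ k^{1-b}+\frac1k\sum_{i=1}^Nh_i^2 .\tag{7}$$
2. *If $\chi\le c$, then*
$$\mathsf{Err}=\Big(1+O\big(\delta^{1/4}+k^{b-a}\big)\Big)\Big[\mathsf{Fresh}(\omega T)+\sigma^2\sum_{i=1}^N\mathsf{Dam}\Big(\frac{p_i}{\omega},\omega T\Big)\Big].\tag{8}$$
*Moreover, $\mathsf{Fresh}(\omega T)\asymp k^{1-b}$ and $\mathsf{Dam}(p_i/\omega,\omega T)\asymp h_i^2/k$.*
3. *If $\chi\le c$, then for every $i$,*
$$\mathbb E\,\frac{\partial\langle Sx_i,v_L\rangle}{\partial y_i}=\big(1+O(\delta^{1/4})\big)\,\mathsf{Mem}\Big(\frac{p_i}\omega,\omega T\Big),\qquad h_i\le\mathsf{Mem}\Big(\frac{p_i}\omega,\omega T\Big)\le2h_i .$$

The proof is in Appendix A.2. We first discuss the statement.

**Superposition.** By (7), an error tending to zero forces $\chi\to0$. So (8) is asymptotically exact along every sequence with $\mathsf{Err}\to0$ and $k/\log(NL)\to\infty$. In this regime the examples interact only through the scalar $\omega$. Memorized examples waste steps, which slows the clock from $T$ to $\omega T$. Apart from this, their damages add.

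**Memorization acts as deduplication.** The second term of (7) equals $k/N_{\rm eff}$, where $N_{\rm eff}=(\sum_ih_i)^2/\sum_ih_i^2$. Since $h_i\asymp\min\{1,\tau p_i\}$, this is of the order of the effective sample size after all frequencies have been capped at $1/\tau$. An example is memorized once it appears about $\omega L/k$ times. Below this count its damage grows quadratically with its frequency. Above it, the damage stays of order $1/k$.

**Comparison with Lin et al. (2025).** For uniform $p$ we have $h_i=\chi=k/N$ and $\omega=1-k/N$. Then (7) becomes $k^{1-b}+k/N$, which is of order $M^{1-b}+T^{(1-b)/a}$ when $T\lesssim N^{a/b}$. This is their rate, and (8) supplies its leading constant. Theorem 1 allows $p$ to have any number of scales, and it allows $\omega$ to be arbitrarily small.

For the rest of this section, let $K=\min\{M,T^{1/a}\}$. This is the order of the number of features learned from fresh data.

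### 3.1 Scaling laws with a repeated subset

**Corollary 1 (The intermediate peak).** *In the setting of Theorem 1, suppose a subset of the examples has total probability $\rho$, at most a small constant. Suppose every other example has $p_i\le1/L$.*

1. *However $\rho$ is divided within the subset, $\mathsf{Err}\lesssim K^{1-b}+\rho$.*
2. *If it is divided equally among $n$ examples, then*
$$\mathsf{Err}\asymp K^{1-b}+\min\Big\{\frac nK,\ \frac{\rho^2K}{n}\Big\}.$$
3. *If in addition $\rho\to0$, $M^a/T\to0$ and $\log(NL)/M\to0$, then*
$$\mathsf{Err}=(1+o(1))\Big[\mathbb E\,\mathsf{Approx}+\sigma^2\rho\,\frac{u}{(1+u)^2}\Big],\qquad u=\frac{\rho M}{n}.$$

The damage peaks at $n\asymp\rho K$, that is, at about $L/K$ repeats per example. Its height is of order $\rho$ at every scale, and it equals $\sigma^2\rho/4$ in part 3. At the peak, an arbitrarily large model is no better than a model of size $\rho^{-1/(b-1)}$ trained on fresh data, up to constants.

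For fixed $n$ and $\rho$ with $\rho\gg(n/\rho)^{1-b}$, the error falls, rises and falls again as $K$ grows. This is a double descent in both model size and training time.

Hernandez et al. (2022) suggested that the peak occurs where memorization consumes much of the model's capacity. The mechanism in this model is different. At the peak the subset accounts for only an $O(\rho)$ share of $k$, and the damage comes from its label noise entering the predictor.

### 3.2 Scaling laws with power-law multiplicities

**Corollary 2.** *In the setting of Theorem 1, the following hold with constants that may also depend on $s$.*

1. *Let $p_i\propto i^{-s}$ with $s\in[0,1)\setminus\{1/2\}$, and let $b\le2$. Put $\alpha=\min\{1,(1-s)/s\}$. Then $k\asymp\min\{K,N\}$ and*
$$\min\{1,\mathsf{Err}\}\asymp k^{1-b}+(k/N)^{\alpha}.$$
*The minimum of the right side over $k$ is of order $N^{-\alpha(b-1)/(\alpha+b-1)}$.*
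2. *Let $p_i\propto i^{-s}$. Then $\mathsf{Err}\gtrsim1/\log N$ if $s=1$, and $\mathsf{Err}\gtrsim1$ if $s>1$.*
3. *Let half of the probability be proportional to $i^{-s}$ on at least $L$ examples, with $s>1$. Let the other half lie on examples with $p_i\le1/L$. Then $\min\{1,\mathsf{Err}\}\asymp K^{1-b}+K^{1/s-1}$.*

Thus the rate $N^{(1-b)/b}$ of uniform reuse persists for $s<1/2$. It deteriorates for $s>1/2$, and no polynomial rate remains under Zipf's law $s=1$. In part 3, when $1-1/s<b-1$, the observed scaling exponent is set by the duplicates and does not depend on the source exponent $b$.

### 3.3 Near duplicates

Copies of a document often agree in their main features and differ in the details. To model this, fix $r\ge1$ and split $H=H_{\le r}+H_{>r}$ along its eigenbasis. Document $i$ has a fixed part $\bar x_i\sim\mathcal N(0,H_{\le r})$ and a fixed noise $\epsilon_i$. Each time it is drawn, SGD receives
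$$x=\bar x_i+x',\qquad y=\langle x,w^*\rangle+\epsilon_i,$$
with a new $x'\sim\mathcal N(0,H_{>r})$. Every training example still has the law in Assumption 1.

**Theorem 2 (An error floor from near duplicates).** *Under Assumption 1, run (1) on near duplicates with $\gamma_0=\gamma\le c$. With probability $1-e^{-\Omega(M)}$ over $S$, for every $p$ and every $r\le\min\{M/4,T^{1/a}\}$,*
$$\mathsf{Err}\gtrsim\frac1r\sum_{i=1}^N\min\{1,rp_i\}^2 .$$

The proof is in Appendix D.2. The bound does not decrease with $M$ or $L$. For example, take the profile of Corollary 1 with $n\asymp\rho r$. Exact duplicates give $\mathsf{Err}\asymp K^{1-b}+\rho r/K$, which tends to zero. Near duplicates give $\mathsf{Err}\gtrsim\rho$. A large model stores the noise of an exact duplicate in many low-variance directions, where it does little harm. Near duplicates do not share those directions.

## 4 Proof Overview

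Analyses of uniform reuse compare the empirical covariance $\widehat\Sigma$ with $\Sigma$ after adding a ridge. For a general profile, no two-sided comparison of this kind holds, because one frequent example can create an arbitrarily large spike. The one-sided comparison remains available, but it does not show that the damage of a memorized example saturates.

We therefore call example $i$ *heavy* if $\tau p_i>\delta^{1/4}$, and *light* otherwise. When $\chi$ is small, the two groups concentrate in different ways. The light examples are numerous, so their weighted covariance is close to $\omega\Sigma$. The heavy examples number far fewer than $k$, so their Gram matrix in the metric $(\omega\Sigma+1/T)^{-1}$ is close to $\tau I$.

The Woodbury identity combines these facts. It shows that the ridge estimator with a complex penalty is close to the fresh-data solution plus one term per example. A contour integral transfers this to GD (Lemma B.3).

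For the fluctuation error, the difficulty is that $\omega$ may be tiny. We show that the average training loss along the SGD path is $O(\omega)$, because memorized examples stop producing gradient noise. This bounds the fluctuation error by $O(k^{1-a})$ (Lemma C.1).

When $\chi$ is not small, GD fits a constant share of the noise on about $k$ examples. Its norm is too small to do so using only low-variance directions, and a constant test error follows (Lemma D.1).

## 5 Related Works

**Empirical studies of repetition.** Muennighoff et al. (2023) fitted scaling laws for uniform repetition. Lee et al. (2022) documented duplicates in training corpora, and Carlini et al. (2023) measured how memorization grows with duplication and model size. Kazdan et al. (2026) studied how the effect of duplication depends on scale. The work closest to Corollary 1 is that of Hernandez et al. (2022) and Chudnovsky et al. (2026). The latter derive risk formulas, conditional on the design, for isotropic least squares with a repeated block. They support the peak by simulation.

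**Theory of data reuse.** Pillaud-Vivien et al. (2018) showed that multiple passes improve rates on hard problems. Zou et al. (2022) split the error of multi-pass SGD into that of GD and a fluctuation. Our model, stepsizes and decomposition follow Lin et al. (2024, 2025). Later work treats the value of an epoch (Yan et al., 2025), mini-batches (Chen et al., 2026), and late overfitting (Yang et al., 2026). These analyses repeat all examples equally.

**Weighted regression.** Equations (4) are the known fixed-point equations for separable covariance matrices (Paul and Silverstein, 2009; Couillet and Hachem, 2014). In the proportional limit, related equations describe weighted estimators (Clarté et al., 2024) and ridge regression with correlated samples (Atanasov et al., 2024). Cheng and Montanari (2024) obtained dimension-free multiplicative approximations for unweighted ridge regression. We use the comparison of gradient flow with ridge regression (Ali et al., 2019) and the contour representation of the dynamics (as in Paquette et al., 2024). The idea that noise can be stored cheaply in low-variance directions comes from benign overfitting (Bartlett et al., 2020). To our knowledge, earlier work does not give a multiplicative law for SGD that holds uniformly over the weights.

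## 6 Conclusion

We have determined how an arbitrary repetition profile changes the scaling law of SGD in sketched linear regression. Each example costs its squared memorization divided by the number of features learned. This rule yields the benefit of uniform reuse, the intermediate peak, and new exponents under power-law multiplicities.

The analysis has limits. When $\chi$ exceeds a constant, we prove that the error is at least a constant but do not compute it. For near duplicates we prove only a lower bound. The proofs use Gaussian features and the squared loss. Extending the superposition law (8) to the cross-entropy loss would allow a quantitative comparison with language models.

# Appendix

## A Preliminary

### A.1 Additional notation and basic facts

By rotational invariance of $S$, we take $H$ diagonal. From now on, $x_i\sim\mathcal N(0,\Sigma)$ denotes the *sketched* feature vector, and $X$ has rows $x_i^\top$. Given $w^*$, Gaussianity implies $y_i=\langle x_i,v^*\rangle+\varepsilon_i$. The $\varepsilon_i$ are independent of each other and of $X$, with mean zero and variance $\sigma^2+\mathsf{Approx}$. Put
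$$\lambda=1/T,\qquad P=\operatorname{diag}(p),\qquad\widehat\Sigma=X^\top PX,\qquad A=\omega\Sigma+\lambda .$$
By (4) and (5),
$$\operatorname{tr}(\Sigma A^{-1})=\tau,\qquad\|\Sigma A^{-1}\|\le\tau/k,\qquad\|\Sigma A^{-1}\|_F\le\tau/\sqrt k,\qquad\|u\|_\Sigma^2\le\|u\|_A^2/\omega .\tag{9}$$

We have $\theta_L=\psi(\widehat\Sigma)X^\top Py$, where $\psi(s)=(1-\prod_t(1-\gamma_ts))/s$. Let $\phi(s)=(1-e^{-Ts})/s$. If $\gamma_0=\gamma$ and $0\le s\le1/(2\gamma)$, then
$$\frac1{s+\lambda}\le\phi(s)\le\psi(s)\le\frac2{s+\lambda},\qquad\psi(s)-\phi(s)\le\gamma Tse^{-Ts}\le\frac{\lambda}{s+\lambda}.\tag{10}$$
These follow from $\psi\le\min\{T,1/s\}$ and $e^{-u-u^2}\le1-u\le e^{-u}$ on $[0,1/2]$. The bounds $1\le(s+\lambda)\phi(s)\le2$ hold for all $s\ge0$.

Let $r_i(v)=\langle x_i,v\rangle-y_i$. Expanding the square in (1) and using $\gamma_t\|x_i\|^2\le1/4$ gives, for every $u$,
$$\|v_t-u\|^2\le\|v_{t-1}-u\|^2-\tfrac34\gamma_tr_{i_t}(v_{t-1})^2+\gamma_tr_{i_t}(u)^2 .\tag{11}$$

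**Lemma A.1 (The sketch).** *With probability $1-e^{-\Omega(M)}$ over $S$, the following hold.*

1. *$\mu_j\asymp j^{-a}$ for all $j\le M$.*
2. *For every $J\le M/4$ and $w\in\mathbb R^J$ there is $v$ with $S_{\le J}^\top v=w$, $\|v\|\le4\|w\|$ and $\|S_{>J}^\top v\|_{H_{>J}}^2\lesssim J^{-a}\|w\|^2$.*
3. *For all $t\ge1$, with $K_t=\min\{M,t^{1/a}\}$,*
$$K_t^{1-b}\lesssim\mathsf{Fresh}(t)\le\mathbb E\,\mathsf{Approx}+\mathbb E\|(I+t\Sigma)^{-1}v^*\|_\Sigma^2\lesssim K_t^{1-b}.$$

*Proof.* We may assume $M\ge8$. Part 1 is Lemma G.4 of Lin et al. (2024).

By the Gaussian facts in Appendix E and a union bound, two things hold with the stated probability. The first $\lfloor M/4\rfloor$ columns of $S$ have least singular value at least $1/4$. Also, $\|S_{>J}H_{>J}^{1/2}\|^2\lesssim J^{-a}+J^{1-a}/M\lesssim J^{-a}$ for all $J\le M$. The minimum-norm solution $v$ then satisfies part 2.

For part 3, let $B=H^{1/2}S^\top SH^{1/2}$, whose nonzero eigenvalues are the $\mu_j$. Then $\mathsf{Fresh}(t)=\mathbb E\|e^{-tB}H^{1/2}w^*\|^2$. Only $O(K_t)$ eigenvalues of $B$ exceed $1/t$. Ky Fan's principle and Assumption 1D give the lower bound.

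The middle inequality uses $e^{-u}\le1/(1+u)$. Its right side is the excess error of the population ridge solution. It is therefore at most $\mathbb E\min_v\{\|S^\top v-w^*\|_H^2+\|v\|^2/t\}$. Choose $v$ by part 2 with $J=\lceil K_t/8\rceil$ and $w=w^*_{\le J}$. Since $\mathbb E\|w^*_{\le J}\|^2\lesssim J^{a-b+1}$, the expectation is $O(J^{1-b}+(J^{-a}+1/t)J^{a-b+1})=O(K_t^{1-b})$. ∎

We fix such an $S$ throughout. Note that $k=\sum_j\mu_j/(\mu_j+1/(\omega T))\le\omega T\operatorname{tr}\Sigma$. Hence, whenever $k$ exceeds a large constant,
$$\omega T\ge1,\qquad k\asymp\min\{M,(\omega T)^{1/a}\},\qquad k^a\lesssim\omega T\le L .\tag{12}$$

### A.2 Proof of Theorem 1

First suppose $\chi\le c$. Take $c$ small and $C\ge1/c$, so that $\eta:=\delta^{1/4}$ is smaller than any constant required below. Let $\mathcal G$ be the event of Lemma B.1. It depends only on $X$, and $\mathbb P(\mathcal G^c)\le L^{-4}$. Put $\mathcal L=k^{1-b}+\chi$.

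**Outside $\mathcal G$.** Inequality (11) with $u=0$ gives $\|v_L\|^2\le\sum_t\gamma_ty_{i_t}^2$. By Cauchy–Schwarz and Gaussian fourth moments,
$$\mathbb E\big[1_{\mathcal G^c}\|v_L-v^*\|_\Sigma^2\big]\lesssim T\,\mathbb P(\mathcal G^c)^{1/2}\le1/L\lesssim k^{-a}.$$

**Fluctuation error.** On $\mathcal G$ it contributes $O(k^{1-a})$, by Lemma C.1.

**Excess risk of GD.** On $\mathcal G$ we have $\widehat\Sigma+\lambda\succeq\omega\Sigma/2$. So (10) gives
$$\|\theta_L-\phi(\widehat\Sigma)X^\top Py\|_\Sigma^2\le\frac{2\lambda^2}\omega\sum_ip_iy_i^2 .$$
The right side has mean $O(k^{-2a})=O(\eta^2\mathcal L)$. Apply Lemma B.3 given $w^*$, with $v=v^*$, and then average over $w^*$. Together with Lemma A.1, this yields
$$\mathbb E\big[1_{\mathcal G}\|\theta_L-\theta^\circ\|_\Sigma^2\big]\lesssim\eta^2\mathcal L,\qquad\theta^\circ=v^*-e^{-\omega T\Sigma}v^*+\sum_i\varepsilon_iU_ix_i .$$
By Lemma B.2,
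$$\mathbb E\,\mathsf{Approx}+\mathbb E\|\theta^\circ-v^*\|_\Sigma^2=\mathsf{Fresh}(\omega T)+(\sigma^2+\mathbb E\,\mathsf{Approx})\sum_i\mathsf{Dam}(p_i/\omega,\omega T).$$
By Lemmas A.1 and B.2, this is of order $\mathcal L$. The product of $\mathbb E\,\mathsf{Approx}$ with the sum is $O(\chi\mathcal L)$. Averaging over the noise and applying Cauchy–Schwarz shows that $\mathcal G^c$ contributes $O(L^{-2}\mathcal L)$ to $\mathbb E\|\theta^\circ-v^*\|^2_\Sigma$. The triangle inequality in $L^2$ now proves part 2.

**Memorization.** The left side of part 3 equals $\mathbb E[p_ix_i^\top\psi(\widehat\Sigma)x_i]$. Since $\psi\le T$ and $p_i\le2h_i$, the event $\mathcal G^c$ contributes $O(h_i/L)$. On $\mathcal G$ we have $p_ix_i^\top(\widehat\Sigma+\lambda)^{-1}x_i\le\min\{1,4\tau p_i\}$. So by (10), replacing $\psi$ with $\phi$ costs $O(\lambda h_i)$.

Apply Lemma B.3 with $v=0$, with $\varepsilon_i$ a random sign, and with all other noises zero. It gives
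$$\mathbb E\big[1_{\mathcal G}\|p_i\phi(\widehat\Sigma)x_i-U_ix_i\|_A^2\big]\lesssim\eta^2h_i^2/\tau .$$
As $\mathbb E\|x_i\|_{A^{-1}}^2=\tau$, the left side of part 3 is $\mathbb E[1_{\mathcal G}x_i^\top U_ix_i]+O(\eta h_i)$. By the trace-norm bound in Lemma B.2, removing the indicator costs $O(h_i/L^2)$. The same lemma identifies $\operatorname{tr}(\Sigma U_i)$ with $\mathsf{Mem}$, which proves part 3.

**Part 1.** For $\chi\le c$ it follows from part 2 and (12), once $c$ is small and $C$ is large. For $\chi>c$ it follows from Lemma D.1, after enlarging $C$. ∎

### A.3 Proofs of the corollaries

*Proof of Corollary 1.* We have $\tau\le T\operatorname{tr}\Sigma\lesssim L/\log L$. Hence $\omega\ge(1-\rho)/(1+\tau/L)\gtrsim1$ and $k\asymp\tau\asymp K$. The examples outside the subset contribute at most $\tau^2/(kL)\lesssim K^{1-a}$ to $\chi$. The subset contributes at most $\tau\rho/k\lesssim\rho$. So $\chi\le c$ after enlarging $C$, and part 1 follows. With equal frequencies, the subset contributes a term of order $(n/K)\min\{1,\rho K/n\}^2$. This gives part 2.

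In part 3 we have $\omega\to1$ and $\delta\to0$. Let $B=\Sigma+qx_\circ x_\circ^\top$. The solution of (6) is
$$u(t)=(I-e^{-tB})u_\infty,\qquad u_\infty=\frac{q\,\Sigma^{-1}x_\circ}{1+qM}.$$
Moreover, $\|e^{-tB}u_\infty\|_\Sigma^2\le\|e^{-tB}u_\infty\|_B^2\le\|u_\infty\|^2/t\lesssim(M^a/t)\|u_\infty\|_\Sigma^2$. Therefore $\mathsf{Dam}(q,\omega T)=(1+o(1))q^2M/(1+qM)^2$, uniformly in $q$.

Finally, $\max_je^{-\omega T\mu_j}(1+M^a\mu_j)\to0$. So Lemma A.1 with $t=M^a$ gives $\mathsf{Fresh}(\omega T)=\mathbb E\,\mathsf{Approx}+o(M^{1-b})$. Substituting into (8) completes the proof. ∎

*Proof of Corollary 2.* Put $n_*=(\tau p_1)^{1/s}$ for $s>0$. Then $h_i\asymp\min\{1,(n_*/i)^s\}$ on the power-law part of the profile.

In part 1, $p_i\asymp i^{-s}N^{s-1}$. If $\tau\ge N$, then $k\asymp N\lesssim K$ and $\chi\asymp1$. Otherwise $\omega\asymp1$ and $k\asymp\tau\asymp K$, and there are two cases.

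- For $s<1/2$, we have $k/N\le\chi\le\tau^2\sum_ip_i^2/k\lesssim k/N$.
- For $s>1/2$, we have $n_*/k\asymp(k/N)^\alpha$. If $n_*\ge1$, then $\sum_ih_i^2\asymp n_*$. If $n_*<1$, then $\chi$ and $n_*/k$ are both $O(1/k)=O(k^{1-b})$.

In part 2, the condition $k\ge C\log N$ forces $n_*\gtrsim1$. Hence $\sum_ih_i^2\gtrsim\min\{n_*,N\}$. On the other hand, $k\lesssim\min\{n_*,N\}\log N$ for $s=1$, and $k\lesssim\min\{n_*,N\}$ for $s>1$.

In part 3, $k\asymp\tau\asymp K$ as in Corollary 1, and $\chi\asymp K^{1/s-1}+O(K^{1-a})$. In each case (7) applies. ∎

## B Excess risk of GD

In Appendices B and C we assume the hypotheses of Theorem 1, and that $\eta=\delta^{1/4}$ is small.

### B.1 Heavy and light examples

Call $i$ heavy if $\tau p_i>\eta$, and light otherwise. Subscripts $\mathrm h$ and $\mathrm l$ denote restriction to these sets. Let $n_{\rm h}$ be the number of heavy examples, $\omega_{\rm l}=\sum_{\rm light}p_i$, and $\widehat\Sigma_{\rm l}=X_{\rm l}^\top P_{\rm l}X_{\rm l}$. Heavy examples have $h_i\ge\eta/2$, and light ones have $\tau p_i\le2h_i$. Since $\chi\le\eta^4$,
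$$n_{\rm h}\le4\eta^2k,\qquad\sum_{\rm light}p_i^2\le\frac{4\chi k}{\tau^2},\qquad|\omega_{\rm l}-\omega|\le\sum_{\rm light}p_ih_i+\frac{n_{\rm h}}\tau\le6\eta^2\omega .\tag{13}$$

**Lemma B.1.** *There is an event $\mathcal G$, determined by $X$ and of probability at least $1-L^{-4}$, on which*

- *(G1) $\|A^{-1/2}(\widehat\Sigma_{\rm l}-\omega\Sigma)A^{-1/2}\|\lesssim\eta$, and hence $A/2\preceq\widehat\Sigma_{\rm l}+\lambda\preceq2A$;*
- *(G2) $(\tau/2)I\preceq X_{\rm h}A^{-1}X_{\rm h}^\top\preceq2\tau I$;*
- *(G3) $\|x_i\|_{A^{-1}}^2\le2\tau$ for all $i$, and $\gamma_0=\gamma$.*

*Proof.* We use Lemma E.1 with $m=\eta^2k\ge\eta^{-2}\log(NL)$. By Markov's inequality, each resulting bound holds up to a factor $e$, except with probability $e^{-m}$.

For (G1), take $U=A^{-1/2}\Sigma^{1/2}$ and $D=P_{\rm l}$. By (9) and (13), the deviation from $\omega_{\rm l}\Sigma A^{-1}$ is $O(\sqrt\chi+\eta)$. Replacing $\omega_{\rm l}$ by $\omega$ costs $O(\eta^2)$.

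For (G2), take $U=I_{n_{\rm h}}$ and $D=\Sigma A^{-1}$. The deviation from $\tau I$ is $O(\eta\tau)$. Taking $U=1$ gives the first part of (G3).

Finally, take $U=1$, $D=\Sigma$ and $m=6\log(NL)$. This gives $\max_i\|x_i\|^2\lesssim\log(NL)$, and hence $\gamma_0=\gamma$, except with probability $N(NL)^{-6}$. This last step does not need $\chi$ to be small. A union bound finishes the proof. ∎

### B.2 A single repeated example

Let $\Gamma$ consist of the arc $\{|z|=\lambda,\ |\arg z|\le3\pi/4\}$ and the two rays $\{|z|\ge\lambda,\ \arg z=\pm3\pi/4\}$, oriented upward. Define
$$\mathcal I[f]=\frac1{2\pi\mathrm i}\int_\Gamma\frac{e^{Tz}}zf(z)\,dz,\qquad\zeta=|z|/\lambda\ge1 .$$
By residues, $\mathcal I[1/(s+z)]=\phi(s)$ and $\mathcal I[z/(s+z)]=e^{-Ts}$ for $s\ge0$. Also, $\int_\Gamma|e^{Tz}|\zeta^2|dz|/|z|\lesssim1$.

For $z\in\Gamma$ with argument $\varphi$, and $s\ge0$, we have $\operatorname{Re}[e^{-\mathrm i\varphi/2}(s+z)]=\cos(\varphi/2)(s+|z|)$. Consequently,
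$$|s+z|\asymp s+|z|,\qquad\operatorname{Re}\,e^{\mathrm i\varphi/2}\gtrsim1,\qquad\operatorname{Re}\frac{e^{\mathrm i\varphi/2}}{s+z}\gtrsim\frac1{\zeta(s+\lambda)} .\tag{14}$$
Put
$$R(z)=(\omega\Sigma+z)^{-1},\qquad\tau(z)=\operatorname{tr}(\Sigma R(z)),\qquad d_i(z)=\frac{p_i}{1+p_i\tau(z)},\qquad U_i=\mathcal I[d_iR].$$
By (14), $|\tau(z)|\lesssim\tau$ and $|1+p_i\tau(z)|\gtrsim1+p_i\tau/\zeta$. Therefore
$$|d_i(z)|\lesssim\zeta h_i/\tau\ \text{ for all }i,\qquad|d_i(z)-p_i|\lesssim\eta h_i/\tau\ \text{ for light }i.\tag{15}$$

**Lemma B.2.** *The matrix $\Sigma U_i$ has trace norm $O(h_i)$, and*
$$\operatorname{tr}(\Sigma U_i)=\mathsf{Mem}(p_i/\omega,\omega T)\in[h_i,2h_i],\qquad\|\Sigma U_i\|_F^2=\mathsf{Dam}(p_i/\omega,\omega T)\asymp h_i^2/k .$$

*Proof.* The upper bounds on both norms follow by integrating (15) and using (9).

Let $B=\omega\Sigma+p_ix_\circ x_\circ^\top$. The solution of (6) at $q=p_i/\omega$ and $t=\omega T$ is $u=p_i\phi(B)x_\circ$. Since $x_\circ^\top R(z)x_\circ=\tau(z)$, the Sherman–Morrison formula gives $p_i(B+z)^{-1}x_\circ=d_i(z)R(z)x_\circ$. Thus $u=U_ix_\circ$. As $U_i$ is a function of $\Sigma$, both identities follow.

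The same formula at $z=\lambda$, together with (10), gives
$$h_i\le\langle x_\circ,u\rangle\le2h_i,\qquad\|u\|\le\frac{2h_i}\tau\|A^{-1}x_\circ\|\le2h_i\sqrt{T/\tau}.$$
Splitting the inner product at coordinate $J$ and using $T/\tau=\omega T/k$, we obtain
$$h_i\le\sqrt J\,\|u\|_\Sigma+2h_i\Big(\frac{\omega T}k\sum_{j>J}\mu_j\Big)^{1/2}.$$
If $M\le(\omega T)^{1/a}$, take $J=M\asymp k$, and the last term vanishes. Otherwise $\omega T\asymp k^a$, and taking $J$ to be a large multiple of $k$ makes the last term at most $h_i/2$. In both cases $\|u\|_\Sigma^2\gtrsim h_i^2/k$. ∎

### B.3 Superposition

**Lemma B.3.** *Let $y=Xv+\varepsilon$ with $v$ fixed. Let the $\varepsilon_i$ be independent of each other and of $X$, with mean zero and variances $\sigma_i^2$. Put*
$$\nu=\frac1k\sum_i\sigma_i^2h_i^2,\qquad\beta=\|(I+\omega T\Sigma)^{-1}v\|_\Sigma^2,\qquad\theta^\circ=v-e^{-\omega T\Sigma}v+\sum_i\varepsilon_iU_ix_i .$$
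*Then $\mathbb E\big[1_{\mathcal G}\|\phi(\widehat\Sigma)X^\top Py-\theta^\circ\|_A^2\big]\lesssim\eta^2\omega(\nu+\beta)$.*

*Proof.* Fix $z\in\Gamma$. Let $D=\operatorname{diag}(d_i(z))$ and $w=zRv$. By (14), $\|w\|_\Sigma^2\lesssim\zeta^2\beta$. Define
$$e=(\widehat\Sigma+z)^{-1}X^\top Py-v,\qquad e^\circ=-w+RX^\top D\varepsilon .$$
The vector to be bounded is $\mathcal I[e-e^\circ]$. By Minkowski's inequality, it suffices to show
$$\mathbb E\big[1_{\mathcal G}\|e-e^\circ\|_A^2\big]\lesssim\zeta^4\eta^2\omega(\nu+\beta).\tag{16}$$

**Operator bounds.** Let
$$R_{\rm l}=(\widehat\Sigma_{\rm l}+z)^{-1},\qquad G=(P_{\rm h}^{-1}+X_{\rm h}R_{\rm l}X_{\rm h}^\top)^{-1},\qquad\Xi=X_{\rm h}R_{\rm l}X_{\rm h}^\top-\tau(z)I .$$
By (14), (G1) and the resolvent identity,
$$\|A^{1/2}RA^{1/2}\|+\|A^{1/2}R_{\rm l}A^{1/2}\|\lesssim1,\qquad\|A^{1/2}(R_{\rm l}-R)A^{1/2}\|\lesssim\eta .\tag{17}$$
By (14), (G1) and (G2), the Hermitian part of $e^{\mathrm i\varphi/2}(P_{\rm h}^{-1}+X_{\rm h}R_{\rm l}X_{\rm h}^\top)$ is at least a constant times $(\tau/\zeta)I$. Thus on $\mathcal G$,
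$$\|G\|\lesssim\zeta/\tau,\qquad\|A^{1/2}R_{\rm l}X_{\rm h}^\top G\|^2\lesssim\zeta^2/\tau .\tag{18}$$
We also have
$$\mathbb E[1_{\mathcal G}\|\Xi\|^2]\lesssim\eta^2\tau^2 .\tag{19}$$
Indeed, $\|X_{\rm h}(R_{\rm l}-R)X_{\rm h}^\top\|\lesssim\eta\tau$ on $\mathcal G$. The remainder $X_{\rm h}RX_{\rm h}^\top-\tau(z)I$ is bounded as in (G2), by applying Lemma E.1 to the real and imaginary parts of $\Sigma R$.

**An exact expansion.** Since $zv=(\omega\Sigma+z)w$, the estimator built from the light examples alone has error
$$e_{\rm l}:=R_{\rm l}X_{\rm l}^\top P_{\rm l}y_{\rm l}-v=-w+R_{\rm l}(\widehat\Sigma_{\rm l}-\omega\Sigma)w+R_{\rm l}X_{\rm l}^\top P_{\rm l}\varepsilon_{\rm l}.$$
The Woodbury identity gives $e=e_{\rm l}+R_{\rm l}X_{\rm h}^\top G(\varepsilon_{\rm h}-X_{\rm h}e_{\rm l})$. Also, $G=D_{\rm h}-G\Xi D_{\rm h}$. Hence $e-e^\circ=E_1+E_2-E_3-E_4$, where
$$\begin{aligned}
E_1&=(R_{\rm l}-R)X^\top D\varepsilon+R_{\rm l}X_{\rm l}^\top(P_{\rm l}-D_{\rm l})\varepsilon_{\rm l},&E_2&=R_{\rm l}(\widehat\Sigma_{\rm l}-\omega\Sigma)w,\\
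E_3&=R_{\rm l}X_{\rm h}^\top G\,\Xi D_{\rm h}\varepsilon_{\rm h},&E_4&=R_{\rm l}X_{\rm h}^\top G\,X_{\rm h}e_{\rm l}.
\end{aligned}$$

**The term $E_1$.** For deterministic coefficients $|c_i|\le h_i/\tau$,
$$\mathbb E\Big\|\sum_ic_i\varepsilon_ix_i\Big\|_{A^{-1}}^2=\tau\sum_i|c_i|^2\sigma_i^2\le\omega\nu .\tag{20}$$
With (15) and (17), this gives $\mathbb E[1_{\mathcal G}\|E_1\|_A^2]\lesssim\zeta^2\eta^2\omega\nu$.

**The term $E_2$.** By Gaussian fourth moments and (13),
$$\mathbb E\|(\widehat\Sigma_{\rm l}-\omega\Sigma)w\|_{A^{-1}}^2\le\Big(3\tau\sum_{\rm light}p_i^2+\frac{(\omega_{\rm l}-\omega)^2}\omega\Big)\|w\|_\Sigma^2\lesssim\zeta^2\eta^4\omega\beta .\tag{21}$$
By (17), the same bound holds for $\mathbb E[1_{\mathcal G}\|E_2\|_A^2]$.

**The term $E_3$.** The vector $D_{\rm h}\varepsilon_{\rm h}$ is independent of $X$, and $\mathbb E\|D_{\rm h}\varepsilon_{\rm h}\|^2\lesssim\zeta^2k\nu/\tau^2$. So (18) and (19) give $\mathbb E[1_{\mathcal G}\|E_3\|_A^2]\lesssim\zeta^4\eta^2\omega\nu$.

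**The term $E_4$.** The matrix $X_{\rm h}$ is independent of $e_{\rm l}$ and of the event (G1). By (9), (17), (20) and (21), we have $\mathbb E[1_{\rm(G1)}\|e_{\rm l}\|_\Sigma^2]\lesssim\nu+\zeta^2\beta$. Therefore, by (18) and (13),
$$\mathbb E[1_{\mathcal G}\|E_4\|_A^2]\lesssim\frac{\zeta^2}\tau\,n_{\rm h}\,(\nu+\zeta^2\beta)\lesssim\zeta^4\eta^2\omega(\nu+\beta).$$
Adding the four bounds proves (16). ∎

## C Fluctuation error

**Lemma C.1.** $\mathbb E\big[1_{\mathcal G}\|v_L-\theta_L\|_\Sigma^2\big]\lesssim k^{1-a}$.

*Proof.* Fix a dataset in $\mathcal G$, and let $\mathbb E'$ denote expectation over the indices. Put
$$\widehat{\mathcal R}(v)=\sum_ip_ir_i(v)^2,\qquad\ell_t=\mathbb E'\widehat{\mathcal R}(v_t),\qquad\Lambda=\min_u\{\widehat{\mathcal R}(u)+\lambda\|u\|^2\}.$$
The difference $\Delta_t=v_t-\theta_t$ satisfies $\Delta_t=(I-\gamma_t\widehat\Sigma)\Delta_{t-1}+\gamma_t\xi_t$. Here $\xi_t$ is a martingale difference whose conditional covariance is at most $\sum_ip_ir_i(v_{t-1})^2x_ix_i^\top$.

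We use two properties of the schedule. Any step within $L_{\rm eff}$ steps after step $t$ has stepsize at least $\gamma_t/2$. If $t>L-L_{\rm eff}$, then $\gamma_t\le4\gamma/L$.

**Step 1: the total training loss.** We claim that $\sum_{t<L}\ell_t\lesssim L\Lambda$. Summing (11) gives
$$\sum_t\gamma_t\ell_{t-1}\le\tfrac43T\Lambda .\tag{22}$$
We have $\ell_t=\widehat{\mathcal R}(\theta_t)+\mathbb E'\|\Delta_t\|_{\widehat\Sigma}^2$. The GD loss $\widehat{\mathcal R}(\theta_t)$ is nonincreasing. Applying (22) to the first phase, where $\gamma_t=\gamma$, gives $\sum_{t<L}\widehat{\mathcal R}(\theta_t)\lesssim(\log L)T\Lambda/\gamma\lesssim L\Lambda$.

For an eigenvalue $s$ of $\widehat\Sigma$ and a step $j$, consider $\sum_{t\ge j}s\prod_{l=j+1}^t(1-\gamma_ls)^2$. Its terms are nonincreasing, and the first $\lfloor L_{\rm eff}\rfloor$ of them sum to at most $2/\gamma_j$. So the whole sum is $O(\log L/\gamma_j)$. Since $\mathbb E'\|\xi_j\|^2\le\ell_{j-1}/(4\gamma)$, inequality (22) gives
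$$\sum_t\mathbb E'\|\Delta_t\|_{\widehat\Sigma}^2\lesssim\frac{\log L}\gamma\sum_j\gamma_j\ell_{j-1}\lesssim L\Lambda .$$
This proves the claim.

**Step 2: the last iterate.** For all $t$ and $0\le s\le1/\gamma$,
$$\gamma_t(s+\lambda)\prod_{l>t}(1-\gamma_ls)\lesssim1/L_{\rm eff}.$$
Indeed, $\gamma_t\lambda\lesssim1/L_{\rm eff}$. If $t\le L-L_{\rm eff}$, the product is at most $\exp(-\gamma_ts\lfloor L_{\rm eff}\rfloor/2)$. Otherwise $\gamma_ts\le4/L$.

By (G1) and (G3), we have $\Sigma\preceq2(\widehat\Sigma+\lambda)/\omega$ and $x_i^\top(\widehat\Sigma+\lambda)^{-1}x_i\le4\tau$. Hence
$$\mathbb E'\|\Delta_L\|_\Sigma^2\lesssim\frac\tau{\omega L_{\rm eff}^2}\sum_{t<L}\ell_t\lesssim\frac{\gamma\log L}{T}\cdot\frac{\tau\Lambda}\omega\lesssim\frac k{\omega T}\cdot\frac\Lambda\omega\lesssim k^{1-a}\,\frac\Lambda\omega .$$

**Step 3: the size of $\Lambda$.** The vector $u=A^{-1}X_{\rm h}^\top(X_{\rm h}A^{-1}X_{\rm h}^\top)^{-1}y_{\rm h}$ fits every heavy example exactly. By (G2), $\|u\|_A^2\le2\|y_{\rm h}\|^2/\tau$. By (G1),
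$$\Lambda\le2\sum_{\rm light}p_iy_i^2+4\|u\|_A^2 .$$
Since $\mathbb Ey_i^2\lesssim1$, (13) gives $\mathbb E[1_{\mathcal G}\Lambda]\lesssim\omega_{\rm l}+n_{\rm h}/\tau\lesssim\omega$. ∎

## D Lower bounds

### D.1 Extensive memorization

**Lemma D.1.** *Let $\gamma\le c/\log(NL)$ and $\chi>c$. If $k$ exceeds a large constant, then $\mathsf{Err}\gtrsim1$. Constants may depend on $c$.*

*Proof.* Let $I=\{i:h_i\ge c/2\}$. From $\sum_ih_i=k$ and $\sum_ih_i^2\ge ck$ we obtain $ck/2\le|I|\le2k/c$. Moreover, $p_i\ge c/(2\tau)$ on $I$, and $\sum_{i\notin I}p_i\le2\omega$.

Let $\varepsilon$ now be a vector of independent random signs, and put
$$\vartheta=1_{\{\gamma_0=\gamma\}}\,\psi(\widehat\Sigma)X^\top P\varepsilon,\qquad g=\sum_{i\in I}\varepsilon_ix_i .$$
The variance of GD depends on the noise only through its second moments. So (3) gives $\mathsf{Err}\ge\sigma^2\mathbb E\|\vartheta\|_\Sigma^2$.

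**GD fits the noise on $I$.** Let $\widehat\Sigma_I=\sum_{i\in I}p_ix_ix_i^\top$. We apply (10), and then Jensen's inequality for the matrix inverse over the examples outside $I$. This gives
$$\mathbb E\langle g,\vartheta\rangle\ge\mathbb E\operatorname{tr}\big[\widehat\Sigma_I(\widehat\Sigma_I+2A)^{-1}\big]-|I|\,\mathbb P(\gamma_0\ne\gamma).$$
Choose $I'\subset I$ of size $\lfloor c'k\rfloor$, with $c'$ small. By Lemma E.1 and (9), $X_{I'}A^{-1}X_{I'}^\top$ has all eigenvalues at least $\tau/2$, with probability at least $1/2$. In that case $A^{-1/2}\widehat\Sigma_IA^{-1/2}$ has $|I'|$ eigenvalues of size at least $c/4$. Also $\mathbb P(\gamma_0\neq\gamma)\le L^{-4}$, and $L$ is large by (12). Hence $\mathbb E\langle g,\vartheta\rangle\gtrsim k$.

**Fitting the noise is costly.** Splitting the inner product at coordinate $J$ gives
$$k\lesssim\big(kJ\,\mathbb E\|\vartheta\|_\Sigma^2\big)^{1/2}+\Big(k\sum_{j>J}\mu_j\cdot\mathbb E\|\vartheta\|^2\Big)^{1/2}.\tag{23}$$
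Let $C'$ be a large constant. If $M\le C'k$, take $J=M$, and the claim follows.

Otherwise $M\ge2|I|+1$, and $\omega T\asymp k^a$ by (12). By (10), $\|\vartheta\|$ is at most twice the norm of the ridge solution. So for every $u$,
$$\|\vartheta\|^2\le4T\Big[\sum_ip_i(\langle x_i,u\rangle-\varepsilon_i)^2+\lambda\|u\|^2\Big].$$
Take $u\in\operatorname{span}(e_1,\dots,e_{2|I|+1})$ of least $\Sigma$-norm with $\langle x_i,u\rangle=\varepsilon_i$ on $I$. The mean of an inverse Wishart matrix gives $\mathbb E\|u\|_\Sigma^2=1$, and so $\mathbb E\|u\|^2\lesssim k^a$. As $u$ is independent of the examples outside $I$, we obtain $\mathbb E\|\vartheta\|^2\lesssim\omega T+k^a\lesssim k^a$.

The last term of (23) is therefore $O(k(k/J)^{(a-1)/2})$. Taking $J$ to be a large multiple of $k$ yields $\mathbb E\|\vartheta\|_\Sigma^2\gtrsim1$. ∎

### D.2 Proof of Theorem 2

Here let $x_i=S\bar x_i$. Averaging (1) over the indices and the new parts $x'$ gives GD with covariance
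$$\widehat\Sigma=\sum_ip_ix_ix_i^\top+SH_{>r}S^\top .$$
Its last iterate depends on the noise through $\sum_i\epsilon_iu_i$, where $u_i=p_i\psi(\widehat\Sigma)x_i$. By Jensen's inequality and independence of the noise,
$$\mathsf{Err}\ge\sigma^2\sum_i\mathbb E\|u_i\|_\Sigma^2 .$$

Fix $i$, and write $\bar x_i=H_{\le r}^{1/2}g$ with $g\sim\mathcal N(0,I_r)$. Apply Lemma A.1(2) with $J=r$ and $w=H_{\le r}^{-1/2}g$. Since $\|w\|^2\lesssim r^a\|g\|^2$ and $\lambda\le r^{-a}$, this gives a vector $v$ with
$$\langle x_i,v\rangle=\|g\|^2,\qquad\|v\|_{\Sigma+\lambda}^2\lesssim\|g\|^2 .$$
The matrix $B=\widehat\Sigma-p_ix_ix_i^\top$ is independent of $g$, and $\mathbb EB\preceq\Sigma$. With suitable constants, each of the events
$$\|v\|_{B+\lambda}^2\lesssim\|g\|^2,\qquad\|g\|^2\asymp r,\qquad\operatorname{tr}\widehat\Sigma\le1/(2\gamma)$$
has probability at least $0.9$. The first and third follow from Markov's inequality.

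On their intersection, Cauchy–Schwarz gives
$$\hat\tau:=x_i^\top(B+\lambda)^{-1}x_i\ge\frac{\langle x_i,v\rangle^2}{\|v\|_{B+\lambda}^2}\gtrsim r .$$
By (10) and the Sherman–Morrison formula,
$$\min\{1,rp_i\}\lesssim\frac{p_i\hat\tau}{1+p_i\hat\tau}\le\langle x_i,u_i\rangle\le\|g\|\,\|u_i\|_\Sigma .$$
Hence $\mathbb E\|u_i\|_\Sigma^2\gtrsim\min\{1,rp_i\}^2/r$. Summing over $i$ completes the proof. ∎

## E Auxiliary lemmas

Let $Z$ be an $n\times d$ matrix with independent standard Gaussian entries. We use three standard facts (for the first two, see Vershynin, 2018, Chapters 5, 7 and 8).

- **Chevet's inequality and concentration.** We have $\mathbb E\|UZV\|\lesssim\|U\|\|V\|_F+\|U\|_F\|V\|$. Both $\|UZV\|$ and $\|UZV\|_F$ exceed their means by $t\|U\|\|V\|$ with probability at most $e^{-t^2/2}$.
- **Least singular value.** For $n\ge d$, it is at least $\sqrt n-\sqrt d-t$, except with probability $e^{-t^2/2}$.
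- **Inverse Wishart mean.** For $d\ge n+2$, $\mathbb E(ZZ^\top)^{-1}=I/(d-n-1)$.

The next lemma is a standard consequence of decoupling. We include the proof.

**Lemma E.1.** *Let $D$ be a symmetric $n\times n$ matrix, let $U$ have $d$ columns, and let $m\ge2$. Put $\varrho^2=\|U\|_F^2+m\|U\|^2$. Then, with an absolute constant,*
$$\Big(\mathbb E\big\|U\big(Z^\top DZ-(\operatorname{tr}D)I\big)U^\top\big\|^m\Big)^{1/m}\lesssim\varrho\,\|U\|\,\|D\|_F+\varrho^2\|D\| .$$

*Proof.* Let $Z'$ be an independent copy of $Z$. The matrices $Z_\pm=(Z\pm Z')/\sqrt2$ are again independent copies, and
$$Z^\top DZ-Z'^\top DZ'=Z_+^\top DZ_-+Z_-^\top DZ_+ .$$
By Jensen's inequality, the quantity to be bounded is at most twice the $L^m$ norm of $\|VZ'U^\top\|$, where $V=UZ^\top D$. Given $Z$, the first fact above bounds this norm by $O(\varrho\|V\|+\|U\|\|V\|_F)$. The same fact bounds the $L^m$ norm of $\|V\|$ by $O(\varrho\|D\|+\|U\|\|D\|_F)$, and that of $\|V\|_F$ by $O(\varrho\|D\|_F)$. Combining these bounds proves the lemma. ∎
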